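# Limits of efficient robust learning for linear treatment rules with three or more treatments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bounded nonconvex losses were brought into outcome weighted learning to protect individualized treatment rules from outliers. How much protection a computable estimator can provide has remained unclear. We study randomized trials with bounded rewards and a fixed number $k\ge3$ of treatments, in which a fraction $\eta$ of the records is contaminated. We assume that the optimal rule is linear, that the covariate density is within a constant factor of the standard normal density, and that a margin condition holds with exponent $\alpha$. The mean rewards are otherwise arbitrary. With unlimited data and computation, the minimax regret has order $\eta$. We construct an estimator with regret $O(\eta^{\alpha/(\alpha+1)})$ whose sample size and running time are quasi-polynomial. If the Learning with Errors problem is subexponentially hard, no quasi-polynomial-time estimator improves this worst-case rate by more than a polylogarithmic factor, whatever loss or function class it uses. For dynamic regimes with a fixed number $T$ of such stages, unlimited computation still gives regret $O(\eta)$. Under the same hardness assumption, the best exponent in quasi-polynomial time is $\{\alpha/(\alpha+1)\}^T$.

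**KEYWORDS** Angle-based classifiers; computational lower bounds; contamination; dynamic treatment regimes; multiple treatments; robustness

## 1. Introduction

The best treatment for a disease often differs between patients. An individualized treatment rule (ITR) chooses a treatment from a patient's covariates, and its regret is the expected reward that it loses against the optimal rule. Trial records contain errors, so one would like the regret to stay small when some of them are wrong.

One route to an ITR is to model the mean rewards (Qian and Murphy 2011), possibly by robust regression (Xiao et al. 2019). Outcome weighted learning (OWL) models only the rule and solves a weighted classification problem (Zhao et al. 2012; Zhou et al. 2017). Fu et al. (2019) combined bounded losses with the angle-based coding of Zhang and Liu (2014) to obtain robust OWL (ROWL) for multiple treatments. They proved Fisher consistency, fitted the rule by a difference of convex functions algorithm (DCA), examined robustness numerically, and proposed robust dynamic regimes as future work. Exact maximization of the empirical value has regret guarantees (Kitagawa and Tetenov 2018; Zhou et al. 2023), but it requires a combinatorial search. This leaves a basic question: how robust can an estimator be if it must also be computable?

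Results on noisy classification do not settle the question. For multiclass linear classifiers, Diakonikolas et al. (2025, 2026a, 2026b) bound the error in terms of the error $\mathrm{opt}$ of the best linear classifier. The last of these papers reaches $\tilde O(k\cdot\mathrm{opt})+\epsilon$ in polynomial time for log-concave covariates. In a trial, however, the labels are randomized treatments, so $\mathrm{opt}$ is typically of constant order even without outliers. Polynomial regression attains excess error $\epsilon$ for normal covariates, but takes time $d^{\mathrm{poly}(1/\epsilon)}$ in dimension $d$ (Kalai et al. 2008). Faster methods exist for two classes and uncontaminated data with a linear Bayes rule (Diakonikolas et al. 2021, 2022a). The cryptographic lower bounds for halfspaces that we know of use either irregular covariates (Diakonikolas et al. 2022b) or a Bayes rule that is far from linear (Diakonikolas et al. 2023; Tiegel 2023).

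In this article, we answer the question for a fixed number $k\ge3$ of treatments. We assume bounded rewards, a linear optimal rule, a covariate density comparable to the normal one, and a margin exponent $\alpha$. Put $\kappa=\alpha/(\alpha+1)$, and let $\eta$ be the contamination level. The best worst-case regret is as follows.

| | Unlimited computation | Quasi-polynomial time |
|---|---|---|
| One stage | of order $\eta$ | $\eta^{\kappa}$ |
| $T$ stages, $T$ fixed | $O(\eta)$ | $\eta^{\kappa^T}$ |

The right column is our contribution. Its upper bounds are unconditional and allow outliers in every field of a record. Its lower bounds match up to powers of $\log(1/\eta)$, assume subexponential hardness of Learning with Errors (LWE), and need only contaminated rewards. For example, when $\alpha=1$, the attainable regret worsens from $\eta$ to $\eta^{1/2}$ with one stage and to $\eta^{1/4}$ with two.

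Section 2 sets up the problem, and Section 3 states the results. Section 4 gives the algorithm, and Section 5 discusses limitations. The Appendix contains all proofs.

## 2. Methodology

We describe the single-stage model in Section 2.1, our estimator in Section 2.2, and the multi-stage model in Section 2.3.

### 2.1. *Treatment rules and contaminated trials*

A clean record $(X,A,R)$ has law $P$. The covariate $X$ lies in $\mathbb R^d$, the treatment $A$ is uniform on $\{1,\dots,k\}$ and independent of $X$, and $R\in[0,1]$. Bounded rewards of either sign can be rescaled to this range. Put $R_a(x)=\mathbb E(R\mid X=x,A=a)$. The value and regret of a rule $D$ are
$$\mathrm{Val}(D)=\mathbb E_P[kR\,1\{A=D(X)\}],\qquad \mathrm{Reg}(D)=\mathbb E_P\big[\max_aR_a(X)-R_{D(X)}(X)\big].$$

A rule is *linear* if it selects the largest of $k$ affine scores, with ties broken by index. These are exactly the angle-based rules $\arg\max_a\langle f(x),\mathcal W_a\rangle$ with $f$ affine and $\mathcal W_1,\dots,\mathcal W_k$ the vertices of a centered regular simplex. Write $\mathcal N$ for the standard normal law on any Euclidean space.

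**Assumption 1.** *The law of $X$ has a density with respect to $\mathcal N$ that takes values in $[1/K,K]$. The constant $K$ is known, but the density need not be.*

**Assumption 2.** *Some linear rule $D^*$ satisfies $R_{D^*(X)}(X)=\max_aR_a(X)$ almost surely.*

Define the gap $\Delta(x)=R_{D^*(x)}(x)-\max_{a\ne D^*(x)}R_a(x)$.

**Assumption 3.** *For some $\alpha\ge0$ and $M\ge1$, $P\{\Delta(X)\le t\}\le Mt^\alpha$ for all $t>0$.*

Assumption 3 is vacuous when $\alpha=0$. When $\alpha>0$, it limits both ties and near ties between the two best treatments.

We observe independent records from a law $P'$ on the same space, with total variation distance $d_{TV}(P,P')\le\eta$. This includes Huber's model, and it allows corrupted covariates, treatments and rewards. Regret always refers to the clean law $P$. An estimator is given $\eta$ and may draw as many records as its running time permits. Its *risk* is its largest expected regret over all $P$ satisfying Assumptions 1–3 and all such $P'$.

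Throughout, $\ell=\log(1/\eta)$ and $\kappa=\alpha/(\alpha+1)$. The parameters $k,K,M,\alpha$ and the number of stages $T$ are fixed. Constants may depend on them, but not on $d$ or $\eta$, and $\eta$ is taken sufficiently small.

*Quasi-polynomial time* means $\exp\{\log^C(d/\eta)\}$, and *polynomial time* means $(d/\eta)^C$. Both include the cost of evaluating the fitted rule. Real numbers are read and sampled to finite precision, and we suppress the negligible rounding errors.

### 2.2. *Outcome weighted learning on a learned subspace*

The bounded loss that ROWL imitates is the 0–1 loss. Minimizing its weighted version amounts to solving
$$\max_D\ \frac1n\sum_{i=1}^nkr_i\,1\{a_i=D(x_i)\}.\tag{2.1}$$
Over all linear rules, exhaustive search takes time $n^{O(d)}$. We instead solve (2.1) on learned subspaces whose dimension is polylogarithmic in $1/\eta$.

A subspace is built one direction at a time. We condition on the directions found so far, estimate a smoothed contrast between two treatments, and append its gradient at a random point. This works because the regions of a linear rule are convex. Unless one treatment is optimal for nearly everyone in the conditioned group, two regions are thick, and the contrast between their treatments changes sign in a way that survives smoothing.

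### 2.3. *Dynamic treatment regimes*

With $T$ stages, a record is $(X_1,A_1,\dots,X_T,A_T,R)$. Here $X_t\in\mathbb R^d$, $R\in[0,1]$, and each $A_t$ is uniform and independent of the history $H_t=(X_1,A_1,\dots,X_t)$. Define
$$Q_T(h,a)=\mathbb E(R\mid H_T=h,A_T=a),$$
$$Q_t(h,a)=\mathbb E\big\{\max_bQ_{t+1}(H_{t+1},b)\mid H_t=h,A_t=a\big\}.$$
A regime $(D_1,\dots,D_T)$ has value $\mathbb E_P[k^TR\prod_t1\{A_t=D_t(H_t)\}]$. Its regret is its shortfall from the optimal value.

The *$T$-stage model* imposes Assumptions 1–3 at each stage $t$, conditionally on each sequence of past treatments. The covariate is $(X_1,\dots,X_t)$, and $Q_t$ takes the place of the mean rewards. Contamination and risk are defined as before, for whole records.

## 3. Statistical properties

We give the benchmark without computational limits in Section 3.1, the single-stage results in Section 3.2, and the multi-stage result in Section 3.3.

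### 3.1. *Unlimited computation*

The following benchmark uses standard arguments.

**Proposition 1.** *Under Assumptions 1–3, the solution of (2.1) over linear rules with $n\ge d/\eta^2$ has expected regret $O(\eta)$. Its expected misclassification error $P(\hat D\ne D^*)$ is $O(\eta^\kappa)$. If $M\ge4^\alpha$, no estimator improves either order in the worst case. Regret $O(\eta)$ is also attainable in the $T$-stage model.*

Thus a rule can have nearly optimal value even when the optimal treatment cannot be identified for a much larger fraction of patients.

### 3.2. *Limited computation*

**Theorem 1.** *Let $k\ge2$, and suppose that Assumptions 1 and 2 hold. Algorithm 1 in Section 4 uses at most $d^{C\ell^8}\exp(C\ell^{24})$ records and operations. It returns a linear rule $\hat D$ such that, with probability at least $1-2\eta$,*
$$\mathrm{Reg}(\hat D)\le C\inf_{0<\gamma\le1}\Big[P\{\Delta(X)<\gamma\}+\frac\eta\gamma\Big].\tag{3.1}$$
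*If Assumption 3 also holds, its risk is $O(\eta^\kappa)$. The algorithm does not use $\alpha$ or $M$.*

For the converse, let $q$ be a prime in $[m^3,2m^3]$, and let $\chi$ be the law of a $N(0,m^2)$ variable rounded to the nearest integer. Draw a secret $s\sim\chi^m$ once. An *LWE pair* is $(c,\langle c,s\rangle+e\bmod q)$, with fresh $c$ uniform on $\mathbb Z_q^m$ and fresh $e\sim\chi$.

We call LWE *subexponentially hard* if, for some $\beta\in(0,1)$ and all large $m$, no randomized circuit of size $\exp(m^\beta)$ distinguishes such pairs from uniform pairs with advantage $1/m$. We call it *polynomially hard* if the same holds for every polynomial size bound. These are standard but unproved assumptions, supported by reductions from worst-case lattice problems (Applebaum et al. 2009; Regev 2009).

**Theorem 2.** *Let $k\ge3$ and $M\ge4^\alpha$.*

*(a) Suppose that LWE is subexponentially hard. For every quasi-polynomial-time estimator there is a constant $C$ such that, for all small $\eta$, its risk is at least $\eta^\kappa/\ell^C$ in some dimension $d\le\ell^C$.*

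*(b) Suppose that LWE is polynomially hard. For every polynomial-time estimator, every $\zeta>0$ and all small $\eta$, its risk is at least $\eta^{\kappa+\zeta}$ in some dimension $d\le\eta^{-\zeta}$.*

*Both parts allow the estimator to return a nonlinear rule. They hold with exactly normal covariates, binary rewards, and contamination of the rewards alone.*

Under the conditions of part (a), the best computable *regret* therefore matches the minimax *misclassification error* up to logarithmic factors. The advantage of value over identification in Proposition 1 disappears.

Theorem 2 covers ROWL with any loss, kernel, residual weighting or tuning, as long as the total computation respects the time bound. The hard trials have nonnegative rewards and a unique best treatment, so they also satisfy the condition for Fisher consistency in Fu et al. (2019).

In these trials, treatments 1 and 3 are nearly tied on a group of mass about $\eta^\kappa$. Treatment 2 is much better than both on a thin layer along the boundary between them. The small contrast between treatments 1 and 3 would reveal that layer, but contamination of size $\eta$ erases the contrast. The benefit of treatment 2 remains in the data, and exploiting it is as hard as LWE.

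### 3.3. *Multiple stages*

**Theorem 3.** *Consider the $T$-stage model.*

*(a) For $k\ge2$, a quasi-polynomial-time estimator that knows $K$, $M$ and $\alpha$ has risk $O(\eta^{\kappa^T})$.*

*(b) For $k\ge3$ and $M\ge(4T)^\alpha$, both parts of Theorem 2 hold, under their respective hardness assumptions, with $\kappa^T$ in place of $\kappa$.*

The loss compounds because a benefit that cannot be found at one stage acts as contamination for the preceding stage. Part (b) applies to simultaneous estimation of all stages as well as to backward induction.

## 4. Computational algorithms

Set
$$\sigma=\ell^{-3},\quad \varrho=\sqrt{1-\sigma^2},\quad p=\lceil6\ell^8\rceil,\quad L=\lceil\ell^{20}\rceil,\quad n_0=\lceil(d+1)^{2p}e^{\ell^{24}}\rceil.$$
We have not optimized these exponents. Let $\mathcal Og(z)=\mathbb Eg(\varrho z+\sigma\xi)$, with $\xi\sim\mathcal N$, be the Ornstein–Uhlenbeck operator. It is self-adjoint, and it multiplies the orthonormal Hermite polynomial $\mathrm{He}_j$ by $\varrho^{|j|}$.

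### 4.1. *Robust smoothing in a cell*

Let $\mathcal V$ be a subspace with a given orthonormal basis. Partition it into cubes of side $\eta^2$. A *cell* is the set of points whose projection on $\mathcal V$ lies in one cube.

Fix a cell $c$, put $\pi_c=\mathcal N(c)$, and fix a treatment $a$. Draw $n_0$ fresh records. Let $z_i$ be the projection of $x_i$ on $\mathcal V^\perp$, and put
$$w_i=\frac{k\,r_i\,1\{a_i=a,\ x_i\in c\}}{K\pi_cn_0}.$$
Simulate $G_1,\dots,G_{n_0}\sim\mathcal N$ in $\mathcal V^\perp$, and let $\|h\|_*=n_0^{-1}\sum_j|h(G_j)|$. Solve
$$\max_{0\le\omega_i\le w_i}\sum_i\omega_i\quad\text{subject to}\quad\Big|\sum_i\omega_ih(z_i)\Big|\le4\|h\|_*\ \text{ for all polynomials }h\text{ of degree}\le2p.\tag{4.1}$$
By duality, the constraint holds exactly when some $\nu_j\in[-4,4]$ satisfy $\sum_i\omega_ih(z_i)=n_0^{-1}\sum_j\nu_jh(G_j)$ for every monomial $h$ of degree at most $2p$. Thus (4.1) is a linear program. Return
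$$\hat g_a=\sum_{|j|\le p}\varrho^{|j|}\Big\{\sum_i\omega_i\mathrm{He}_j(z_i)\Big\}\mathrm{He}_j.\tag{4.2}$$
The constraint in (4.1) is a form of polynomial outlier filtering, as in Klivans et al. (2025).

### 4.2. *Subspace search*

**Algorithm 1.**

1. Start from $\mathcal V=\{0\}$ and repeat the following $L$ times.
   - Draw $G\sim\mathcal N$ in $\mathbb R^d$ and a uniformly random pair $a\ne b$.
   - Compute $h=\hat g_a-\hat g_b$ in the cell containing $G$.
   - Evaluate $\nabla h$ at the projection of $G$ on $\mathcal V^\perp$. If it is nonzero, normalize it and append it to the basis of $\mathcal V$.
2. Perform $\lceil e^{\ell^{23}}\rceil$ independent runs of Step 1.
3. On $\lceil\eta^{-3}\rceil$ fresh records, solve (2.1) over all linear rules that depend only on the projection on one of the resulting subspaces.

For each subspace, Step 3 enumerates the faces of an arrangement of $O(\eta^{-3})$ hyperplanes in dimension $O(L)$. This takes time $\exp\{O(\ell^{21})\}$, so the total cost is as stated in Theorem 1.

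Growing a subspace by conditioning on cells is due to Diakonikolas et al. (2025). Gradients of smoothed labels were used for dimension reduction, with query access, by Diakonikolas et al. (2024). Our analysis shows that polylogarithmically many directions suffice even when the treatment contrast is only a constant multiple of the local contamination.

## 5. Conclusion

For three or more treatments, under Assumptions 1–3 and subexponential hardness of LWE, we have determined the best exponent with which regret can depend on contamination in quasi-polynomial time. It is $\kappa$ for one stage and $\kappa^T$ for $T$ stages. No choice of loss function recovers the statistical rate $\eta$ within that time.

Several limitations remain. Algorithm 1 establishes what is attainable and is not practical, so we report no numerical study. The statistical query lower bound of Diakonikolas et al. (2022a) for halfspaces with intercepts suggests that polynomial time would require further assumptions. Assumption 1 is restrictive in high dimension and excludes discrete covariates. The lower bounds concern the worst case, and we make no optimality claim for two treatments. It would be useful to find clinically plausible restrictions on the rewards that remove the gap.

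## Appendix: Technical proofs

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to $\mathcal N$. We use the following classical facts.

- A VC-subgraph class of index $v$, bounded by $B$, has expected uniform sampling error at most $CB\sqrt{v/n}$ (van der Vaart and Wellner 1996).
- A polynomial $h$ of degree $j$ satisfies $\|h\|_2\le3^j\|h\|_1$, by hypercontractivity and Hölder's inequality.
- In one variable, $|\mathrm{He}_j(y)|\le1.09e^{y^2/4}$ (Cramér's inequality).
- A trigonometric polynomial $F$ of degree $j$ satisfies $\int_0^{2\pi}|F'|\le j\int_0^{2\pi}|F|$ (the Bernstein–Zygmund inequality).

### Proof of Proposition 1

The functions $kr1\{a=D(x)\}$, for linear $D$, form a VC-subgraph class of index $O(d)$. Their means under $P$ and $P'$ differ by at most $k\eta$. Hence the expected regret is at most $2k\eta+C\sqrt{d/n}$. The same argument applies to regimes, with $k^T$ in place of $k$. Moreover, $P(\hat D\ne D^*)\le M\gamma^\alpha+\mathrm{Reg}(\hat D)/\gamma$, and we take $\gamma=\eta^{1-\kappa}$.

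For the lower bounds, keep this $\gamma$ and put $\theta=\eta^\kappa=\gamma^\alpha$. Define laws $P_\pm$ with $X\sim\mathcal N$ and binary rewards as follows. Let $R_1=1/2$ and $R_a=0$ for $a\ge3$. Let $R_2=1/2\pm\gamma$ on the strip $|x_1|\le\theta$, and $R_2=1/2+\mathrm{sign}(x_1)/4$ elsewhere.

Both laws satisfy Assumptions 1–3, and $d_{TV}(P_+,P_-)\le\gamma\theta=\eta$. Thus data from $P_+$ are admissible under both. The strip has mass at least $\theta/3$. At each of its points, any rule is wrong under at least one of the laws, at a cost of at least $\gamma$. ∎

### Proof of Theorem 1

We need three lemmas. The first shows that (4.2) estimates a smoothed reward with error proportional to the contamination.

**Lemma 1.** *In Section 4.1, suppose that $\pi_c\ge e^{-\ell^{23}}$. Let $\mu'$ be the expectation of the random measure $\sum_iw_i\delta_{z_i}$. Suppose that $0\le g\le1$ and that $\mu'-g\mathcal N$ has total variation norm at most $\varepsilon$, where $\varepsilon\ge\eta$. With probability at least $0.9$,*
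$$\|\hat g_a\|_2\le8\qquad\text{and}\qquad\|\hat g_a-\mathcal Og\|_1\le C_0\varepsilon,$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $\mu_0=\min(\mu',g\mathcal N)$. Independently for each $i$, put $w_i^0=w_i$ with probability $(d\mu_0/d\mu')(z_i)$, and $w_i^0=0$ otherwise. Then $\sum_iw_i^0\delta_{z_i}$ has expectation $\mu_0\le\mathcal N$.

With probability at least $0.9$, the following hold for all polynomials $h$ of degree at most $2p$ and $r$ of degree at most $p$:

1. $\|h\|_1/2\le\|h\|_*\le2\|h\|_1$;
2. $|\sum_iw_i^0h(z_i)-\int h\,d\mu_0|\le\|h\|_1$;
3. $|\sum_iw_i^0\min\{r(z_i)^2,2\}-\int\min(r^2,2)\,d\mu_0|\le\eta$;
4. $\sum_i(w_i-w_i^0)\le2\varepsilon$.

To see this, note that the polynomials $h$ form a space of dimension $v\le(d+1)^{2p}$, and that $n_0w_i\le B=ke^{\ell^{23}}$. Over $\|h\|_2\le1$, the expected uniform errors in items 1 and 2 are at most $CB\sqrt{v/n_0}$, by symmetrization, contraction and Cauchy–Schwarz. This is $o(9^{-p})$, while $\|h\|_2\le9^p\|h\|_1$. Item 3 follows from the VC bound, and item 4 from Chebyshev's inequality.

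Items 1 and 2 show that $w^0$ is feasible in (4.1). Hence the solution $\omega$ satisfies $\sum_i\omega_i\ge\sum_iw_i^0$. Item 4, and item 3 with $r=1$, give
$$\sum_i(w_i^0-\omega_i)_+\le\sum_i(w_i-\omega_i)\le2\varepsilon,\qquad\sum_i\omega_i\le\int g\,d\mathcal N+3\varepsilon.\tag{A.1}$$
Feasibility and item 1 give
$$\Big|\sum_i\omega_ih(z_i)\Big|\le8\|h\|_1\qquad(\deg h\le2p).\tag{A.2}$$
In particular, $\|\hat g_a\|_2\le8$.

Now let $|\phi|\le1$ and $F=\mathcal O\phi$. For $j\ge1$ and independent normal vectors $\xi_i$,
$$F(z)^j=\mathbb E\prod_{i=1}^j\phi(\varrho z+\sigma\xi_i).$$
The average $\bar\xi$ is independent of the residuals $\xi_i-\bar\xi$. Integrating out the residuals yields $F(z)^j=\mathbb E\phi_j(\varrho z+\sigma\xi/\sqrt j)$ with $|\phi_j|\le1$. After rescaling the argument of $\phi_j$, this is an Ornstein–Uhlenbeck smoothing with correlation
$$\varrho/(\varrho^2+\sigma^2/j)^{1/2}\le e^{-\sigma^2/(2j)}.$$
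The Hermite tail of $F^j$ beyond degree $p$ therefore has $L^2$ norm at most $e^{-p\sigma^2/(2j)}$. This is at most $\eta$ when $j\le3\ell$.

Let $F_p$ and $r$ be the degree-$p$ truncations of $F$ and of $\sqrt{1+F/2}=\sum_j\binom{1/2}{j}2^{-j}F^j$. Summing the tail bounds gives $\|F_p-F\|_2\le\eta$ and $\|r-\sqrt{1+F/2}\|_2\le2\eta$. Hence $\|r^2-1-F/2\|_1\le5\eta$. By (A.2), (A.1) and item 3, in that order,
$$\begin{aligned}\sum_i\omega_i\{1+F_p(z_i)/2\}&\ge\sum_i\omega_ir(z_i)^2-C\eta\\&\ge\sum_iw_i^0\min\{r(z_i)^2,2\}-C\varepsilon\\&\ge\int(1+F/2)\,g\,d\mathcal N-C\varepsilon.\end{aligned}$$
Subtracting the second inequality in (A.1) gives $\sum_i\omega_iF_p(z_i)\ge\int Fg\,d\mathcal N-C\varepsilon$. Equivalently, $\int\phi(\hat g_a-\mathcal Og)\,d\mathcal N\ge-C\varepsilon$. This holds for all $\phi$ at once, so we may take $\phi=-\mathrm{sign}(\hat g_a-\mathcal Og)$. □

The second lemma turns a change of sign into a useful gradient. For a function of $(y,z')$, write $\|h(y)\|=\int|h(y,z')|\,d\mathcal N(z')$.

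**Lemma 2.** *Let $h(y,z')$ be a polynomial of degree at most $p$, with $\dim y<k$ and $\|h\|_2\le16$. Suppose that $|y_0|,|y_1|\le\ell$ and*
$$\|h(y_0)-h(y_1)\|\ge\|h(y_0)\|/2\ge\eta.$$
*Then $|\nabla_yh|>|\nabla_{z'}h|/(16\ell p)$ on a set of normal measure at least $e^{-C\ell^2}$.*

*Proof.* Put $\Lambda=\|h(y_0)\|$. Move along the segment from $y_0$ toward $y_1$ until $\|h(y)-h(y_0)\|$ first equals $\Lambda/2$. The distance traveled is at most $2\ell$. So some point $y^*$ on the way satisfies
$$\|\nabla_yh(y^*)\|\ge\Lambda/(4\ell),\qquad\|h(y^*)\|\le3\Lambda/2.$$

Next we use the Maurey–Pisier rotation argument; see Eskenazis and Ivanisvili (2020) for related inequalities. Apply the Bernstein–Zygmund inequality to $\theta\mapsto h(y^*,\xi\cos\theta+\xi'\sin\theta)$, with $\xi,\xi'$ independent and normal. The rotated vector and its derivative in $\theta$ are again independent and normal. Taking expectations gives
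$$\|\nabla_{z'}h(y^*)\|\le\sqrt{\pi/2}\,p\,\|h(y^*)\|\le2p\Lambda.$$
Thus $F=|\nabla_yh|-|\nabla_{z'}h|/(16\ell p)$ satisfies $\mathbb E_{z'}F(y^*,z')\ge\Lambda/(8\ell)\ge\eta/(4\ell)$.

The gradient and the Hessian of $h$ have $L^2$ norms at most $16p$. Expand them in Hermite polynomials of $y$, of which there are at most $(p+1)^k$. Cramér's inequality bounds their $L^2(z')$ norms by $e^{\ell^2}$ whenever $|y|\le\ell+1$.

On the ball $|y-y^*|\le e^{-2\ell^2}$ we therefore have $\mathbb E_{z'}F\ge\eta/(8\ell)$ and $\mathbb E_{z'}F^2\le4e^{2\ell^2}$. By Cauchy–Schwarz, $\Pr_{z'}(F>0)\ge e^{-3\ell^2}$ there. The ball has normal measure at least $e^{-C\ell^2}$. □

The third lemma uses convexity. For a rule $D$, call $y$ *deep in $a$* if $|y|\le\ell$ and $D=a$ on the ball of radius $2\sigma\ell$ about $y$.

**Lemma 3.** *Let $D$ be a linear rule in dimension less than $k$, and suppose that $\vartheta=1-\max_a\mathcal N(D=a)\ge\eta$. Then two different treatments each have a set of deep points of measure at least $\vartheta/(2k^2)$.*

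*Proof.* A point that is not deep lies either in one of at most $k^2$ slabs of width $4\ell^{-2}$, or in $\{|y|>\ell\}$. The latter set has measure at most $e^{-\ell^2/3}$. So the treatment $b$ with the largest region has a deep set of measure at least $1/(2k)$.

This region is an intersection of fewer than $k$ halfspaces. Hence some halfspace $E=\{\langle u,y\rangle>t\}$, with $|u|=1$, is disjoint from it and has measure at least $\vartheta/k$. In particular, $t\le\ell$.

Given $E$, the coordinate $\langle u,y\rangle$ has density at most $1+\ell$, and the orthogonal coordinates remain independent and normal. Any unit vector has a component of length at least $1/\sqrt2$ along $u$ or orthogonal to it. So every unit linear functional has conditional density at most $\sqrt2(1+\ell)$.

The points that are not deep therefore occupy a fraction at most $C/\ell+ke^{-\ell^2/3}/\eta\le1/2$ of $E$. The rest of $E$ is shared among the treatments other than $b$. □

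We now prove the theorem. Fix $\gamma\in(0,1]$ such that $\tau=P\{\Delta(X)<\gamma\}+\eta/\gamma$ is within a factor of two of the infimum in (3.1). Call a subspace *sufficient* if some rule depending only on the projection on it differs from $D^*$ on normal measure at most $C_2\tau$. The constant $C_2$ is determined in Fact 1. Any subspace containing a sufficient one is sufficient.

**Reduction to cells.** Let $\mathcal U$ be the span of the differences between the slope vectors of $D^*$, so that $\dim\mathcal U<k$. For the current subspace $\mathcal V$, let $B:\mathcal U\to\mathcal V^\perp$ be the orthogonal projection. Let $\mathcal U'$ be the span of its left singular vectors with singular values above $\eta^2$.

Write the projection of $x$ on $\mathcal V^\perp$ as $z=(y,z')$, with $y\in\mathcal U'$. If $x$ lies in the cell $c$, whose cube has center $x_c$, put $\tilde D(x)=D^*(x_c+y)$. Within each cell, this is a linear rule in $y$.

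For a unit vector $u\in\mathcal U$, we have $|\langle u,x-x_c-y\rangle|\le\eta^2(\sqrt L+\ell)$ except on normal measure $2e^{-\ell^2/2}$. Apply this to the unit normals of the hyperplanes on which two scores of $D^*$ tie. Off the exceptional sets, $\tilde D$ and $D^*$ can differ only within that distance of such a hyperplane. Hence $\mathcal N(\tilde D\ne D^*)\le\eta$.

Call a cell *central* if every coordinate of $x_c$ lies in $[-\ell,\ell]$. Central cells have $\pi_c\ge e^{-\ell^{23}}$, and the others have total measure at most $\eta$.

Let $f_X$ be the density in Assumption 1. In a cell $c$, define
$$g_a(z)=\mathbb E_{\mathcal N}\big[K^{-1}f_XR_a1\{\tilde D=D^*\}\mid c,z\big],\qquad\beta(z)=\mathcal N(\Delta<\gamma\text{ or }\tilde D\ne D^*\mid c,z).$$
Then $0\le g_a\le1$. Wherever $\tilde D=a$, and for $b\ne a$,
$$g_a-g_b\ge\gamma K^{-2}(1-\beta)\ge0.\tag{A.3}$$
Let $\mu'_a$ be the measure in Lemma 1 for this cell and treatment $a$. Using the total variation norm, put
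$$\varepsilon_c=\eta+\sum_a\|\mu'_a-g_a\mathcal N\|,\qquad\beta_c=\int\beta\,d\mathcal N,\qquad\vartheta_c=1-\max_a\mathcal N(\tilde D=a\mid c).$$
If $P'$ were $P$ and the indicator were dropped from $g_a$, then $\mu'_a$ would equal $g_a\mathcal N$. Therefore
$$\sum_c\pi_c\varepsilon_c\le(3k+1)\eta,\qquad\sum_c\pi_c\beta_c\le KP(\Delta<\gamma)+\eta.\tag{A.4}$$
Call a central cell *informative* if $\vartheta_c\ge C_1(\beta_c+\varepsilon_c/\gamma)$. The large constant $C_1$ is chosen in Fact 2.

**Fact 1.** *If the informative cells have total measure below $\eta$, then $\mathcal V$ is sufficient.*

*Proof.* By (A.4), $\sum_c\pi_c\vartheta_c\le2\eta+C_1\sum_c\pi_c(\beta_c+\varepsilon_c/\gamma)\le C\tau$. In each cell, assign the most probable value of $\tilde D$. This rule differs from $D^*$ on measure at most $C\tau+\eta\le C_2\tau$. □

**Fact 2.** *In an informative cell there is a pair $a\ne b$ for which $h=\hat g_a-\hat g_b$ meets the conditions of Lemma 2 with probability at least $0.8$.*

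*Proof.* Take $a,b$ from Lemma 3, applied to $\tilde D$ in the cell. Put
$$F=\mathcal O(g_a-g_b),\qquad\bar F(y)=\mathbb E_{z'}F(y,z'),\qquad E(y)=\|h(y)-F(y)\|.$$
By Lemma 1, with probability at least $0.8$, we have $\|h\|_2\le16$ and $\int E\,d\mathcal N\le2C_0\varepsilon_c$.

If $y$ is deep in $a$, then $\varrho y+\sigma\xi$ leaves the region of $a$ with probability at most $e^{-\ell^2/3}\le\eta$. Thus (A.3) gives, for every $z'$,
$$F(y,z')\ge-\eta,\qquad F(y,z')\ge\gamma K^{-2}\{1-\mathcal O\beta(y,z')\}-2\eta.$$
Integrate the second inequality over the deep set of $a$. For $C_1$ large enough,
$$\int_{\text{deep in }a}\bar F\,d\mathcal N\ge\frac\gamma{K^2}\Big(\frac{\vartheta_c}{2k^2}-\beta_c\Big)-2\eta>10(2C_0+1)\varepsilon_c\ge10\int(E+\eta)\,d\mathcal N.$$
So some $y_0$ deep in $a$ has $\bar F(y_0)\ge10\{E(y_0)+\eta\}$. At this point,
$$\mathbb E_{z'}h(y_0,z')\ge0.9\bar F(y_0)\ge9\eta,\qquad\|h(y_0)\|\le\bar F(y_0)+2\eta+E(y_0)\le1.2\bar F(y_0).$$
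By symmetry, some $y_1$ deep in $b$ has $\mathbb E_{z'}h(y_1,z')\le0$. Hence $\|h(y_0)-h(y_1)\|\ge0.9\bar F(y_0)\ge\|h(y_0)\|/2\ge\eta$. □

**Fact 3.** *One run of Step 1 produces a sufficient subspace with probability at least $\exp(-C\ell^{22})$.*

*Proof.* Suppose that the current $\mathcal V$ is not sufficient. By Fact 1, $G$ falls in an informative cell with probability at least $\eta$. Its projection on $\mathcal V^\perp$ is independent of its cell and of the data. By Fact 2 and Lemma 2, with probability at least $e^{-C\ell^2}$ the appended unit vector $v$ has a projection on $\mathcal U'$ of length at least $1/(32\ell p)$. Call this a success.

Consider the potential $\Psi=\log\det(\eta^4I+B^{\mathsf T}B)$. It always lies in one interval of length at most $5k\ell$. Appending $v$ subtracts $B^{\mathsf T}vv^{\mathsf T}B$ from $B^{\mathsf T}B$. If $B$ has singular values $s_i$ and left singular vectors $u_i$, the determinant is multiplied by
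$$1-\sum_i\frac{s_i^2\langle v,u_i\rangle^2}{\eta^4+s_i^2}.$$
On a success, this factor is at most $1-\tfrac12(32\ell p)^{-2}$. At most $C\ell^{19}<L$ consecutive successes are therefore possible. With probability at least $e^{-C\ell^2L}$, every step succeeds until $\mathcal V$ becomes sufficient. □

By Fact 3, some run produces a sufficient $\mathcal V$, except with probability $\eta$. Let $X\sim\mathcal N$ have projection $X_{\mathcal V}$, and let $Z$ be an independent normal vector in $\mathcal V^\perp$. Both $D^*(X)$ and $D^*(X_{\mathcal V}+Z)$ differ from the same function of $X_{\mathcal V}$ with probability at most $C_2\tau$.

Hence, for some fixed $z$, the linear rule $x\mapsto D^*(x_{\mathcal V}+z)$ differs from $D^*$ on normal measure at most $2C_2\tau$. It has regret at most $2KC_2\tau$, and it is a candidate in Step 3.

The candidates form a union of $\lceil e^{\ell^{23}}\rceil$ classes of VC index $O(L)$. By the VC bound, the bounded differences inequality and a union bound, all their empirical values are within $\eta$ of their $P'$-means, except with probability $\eta$. Thus
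$$\mathrm{Reg}(\hat D)\le2KC_2\tau+2(k+1)\eta\le C\tau.$$
Under Assumption 3, evaluate the infimum in (3.1) at $\eta^{1-\kappa}$. Since regret is at most one, the risk bound follows. ∎

### Proof of Theorem 3(a)

The claim is trivial for $\alpha=0$, so let $\alpha>0$. We proceed backward, as in Zhao et al. (2015), with fresh data at each stage.

Suppose that $\hat D_{t+1},\dots,\hat D_T$ have been fitted. Let $\hat Q_t\le Q_t$ be the mean reward when these rules are followed after stage $t$. Put $\varepsilon_{t+1}=\mathbb E_P(Q_t-\hat Q_t)(H_t,A_t)$, so that $\varepsilon_{T+1}=0$. This is the regret from stage $t+1$ onward when the earlier treatments are randomized. Let $\varepsilon_1$ be the total regret.

Fix a sequence of treatments for the stages before $t$. Retain the records that begin with this sequence and agree with the fitted rules after stage $t$. Replace each reward $R$ by a Bernoulli variable with mean $R$.

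Under $P$, a record is retained with probability $k^{1-T}$, and agreement after stage $t$ is independent of $(H_t,A_t)$. The retained clean records thus form a single-stage trial with mean rewards $\hat Q_t$. The retained contaminated records are therefore within total variation $C(\eta+\varepsilon_{t+1})$ of the binary-reward trial with means $Q_t$, which satisfies Assumptions 1–3.

Assume inductively that $\varepsilon_{t+1}\le C\eta^{\kappa^{T-t}}$. For each treatment sequence, apply Theorem 1 with contamination level $C'\eta^{\kappa^{T-t}}$. This gives $\hat D_t$ with
$$\varepsilon_t\le\mathbb E_P\big[\max_aQ_t(H_t,a)-Q_t\{H_t,\hat D_t(H_t)\}\big]+k\varepsilon_{t+1}\le C\eta^{\kappa^{T-t+1}}.$$
The number of calls is bounded, and their failure probabilities total $O(\eta^{\kappa^{T-1}})$. Hence $\mathbb E\varepsilon_1=O(\eta^{\kappa^T})$. ∎

### Proof of Theorems 2 and 3(b)

Theorem 2 is the case $T=1$. We first remove the low frequencies from the indicator of an interval. With $v(\xi)=2\sin(2\pi\xi)/(\pi\xi)$, define
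$$\psi_\infty(u)=\int_{1/20}^\infty v(\xi)\cos(2\pi\xi u)\,d\xi,\qquad\psi(u)=\int_{1/20}^{\eta^{-3}}v(\xi)\cos(2\pi\xi u)\,d\xi.$$
The corresponding integral over $(0,\infty)$ equals $1\{|u|<1\}$ for $|u|\ne1$, and $|v|\le4$. Hence
$$\big|\psi_\infty(u)-1\{|u|<1\}\big|\le1/5\qquad(|u|\ne1).\tag{A.5}$$
The usual bound on the tail of the sine integral gives
$$|\psi(u)-\psi_\infty(u)|\le C\sum_\pm\min\{1,\eta^3/|1\pm u|\}.\tag{A.6}$$
Also, $I=\int_{1/20}^{\eta^{-3}}|v|\le(2/\pi)\log(20\eta^{-3})\le2\ell$.

Call a secret *typical* if $|s|\le2m^{3/2}$. This has probability tending to one as $m\to\infty$.

The next lemma builds on the passage from LWE to periodic signals with normal covariates (Bruna et al. 2021; Gupte et al. 2022). Randomizing the period also appears in Diakonikolas et al. (2022b). Here a signed mixture of frequencies produces a single thin layer.

**Lemma 4.** *Let $m$ be large. A procedure running in time polynomial in $m/\eta$ maps a real number $u$ and a pair $(c,b)\in\mathbb Z_q^m\times\mathbb Z_q$ to $(Z,Y)\in\mathbb R^m\times[-2\ell,2\ell]$. Up to an error of $e^{-m^2/40}$ in total variation, $Z\sim\mathcal N$ and the following hold.*

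*(i) For an LWE pair with a fixed typical secret $s$, $\mathbb E(Y\mid Z)=\lambda\psi(u+m\langle s,Z\rangle)$, where $\lambda\in[0.9,1]$ is determined by $s$.*

*(ii) For a uniform pair, $\mathbb E(Y\mid Z)=0$.*

*Proof.* Put $q'=\lfloor q/2\rfloor$, and let $F(x)=\sum_{|j|<q'}(1-|j|/q')e^{2\pi\mathrm ijx}$ be the Fejér kernel. It takes values in $[0,q']$. Draw $\xi$ from the density $|v|/I$ on $[1/20,\eta^{-3}]$. Draw each $Z_i$ independently from the law proportional to $F(\xi mz-c_i/q)\,d\mathcal N(z)$, by rejection sampling. Put
$$Y=I\,\mathrm{sign}\{v(\xi)\}\cos\{2\pi(\xi u+b/q)\}.$$

Given $\xi$, compare this with the reverse experiment. There we draw $Z\sim\mathcal N$ first, and then draw each $c_i$ with probability $F(\xi mZ_i-c_i/q)/q$. These probabilities sum to one, and the law of $Z$ given $c$ is the same in both experiments.

In the reverse experiment, each value of $c_i$ has probability within $3e^{-m^2/21}/q$ of $1/q$. This is because $\mathbb Ee^{2\pi\mathrm ij\xi mZ_i}=e^{-2\pi^2j^2\xi^2m^2}$ and $\xi\ge1/20$. The two experiments are thus within the stated distance, and we may use the reverse one.

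In it, $Z$ is normal and independent of $\xi$. Part (ii) holds because the cosine averages to zero over uniform $b$.

For part (i), we have $|s_i|<q'$. Orthogonality of characters gives
$$\mathbb E(e^{2\pi\mathrm is_ic_i/q}\mid Z,\xi)=(1-|s_i|/q')\,e^{2\pi\mathrm i\xi ms_iZ_i}.$$
Since the noise $e$ is symmetric, it follows that
$$\mathbb E(e^{2\pi\mathrm ib/q}\mid Z,\xi)=\lambda e^{2\pi\mathrm i\xi m\langle s,Z\rangle},\qquad\lambda=\mathbb E\cos(2\pi e/q)\prod_i(1-|s_i|/q').$$
Here $\sum_i|s_i|\le2m^2$ and $q\ge m^3$, so $\lambda=1-O(1/m)$. Averaging over $\xi$ proves (i). □

**Parameters.** Let $d=m+1$, $\epsilon=1/(16\ell)$ and $\Gamma=960Tm^3\ell^2$. Starting from $\rho_{T+1}=\eta/(4T)$, define for $t=T,\dots,1$
$$\theta_t=\rho_{t+1}^\kappa,\qquad\gamma_t=\frac{\rho_{t+1}}{\theta_t},\qquad\delta_t=\frac{\theta_t}{m^3\ell},\qquad\rho_t=\frac{\epsilon\delta_t}{60T}=\frac{\theta_t}\Gamma.$$
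Then $\theta_t=\gamma_t^\alpha$ and
$$\rho_1\ge\eta^{\kappa^T}/(4T\Gamma^T).\tag{A.7}$$

We will choose $m\to\infty$ with $\Gamma\le\eta^{-c_0}$, for a small constant $c_0>0$. This ensures that $\rho_t/\eta\to\infty$ for $t\le T$, and that $\theta_T\le\dots\le\theta_1\le1$. Indeed, for $\alpha=0$ all $\theta_t$ equal one. For $\alpha>0$, we have $\theta_{t+1}\le\eta^{\kappa^T}$, so $\theta_{t+1}^{1-\kappa}\le\Gamma^{-\kappa}$, which is equivalent to $\theta_{t+1}\le\theta_t$. In both cases $\rho_t\ge\theta_T/\Gamma\ge\eta^{\kappa+c_0}/(4T)$.

**The trials.** Fix typical secrets $s_1,\dots,s_T$, with constants $\lambda_t$ from Lemma 4. Each $X_t=(N_t,Z_t)\in\mathbb R\times\mathbb R^m$ is standard normal and independent of the past. Put
$$S_1=N_1,\qquad S_{t+1}=S_t+\theta_tN_{t+1},\qquad U_t=S_t+\delta_tm\langle s_t,Z_t\rangle.$$
Let $D_t^*$ equal 1, 2 or 3 according as $U_t<-\delta_t$, $|U_t|<\delta_t$ or $U_t>\delta_t$. This rule is linear, with scores $-U_t-\delta_t,\ 0,\ U_t-\delta_t$, and score $-1$ for any further treatment.

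The difference $U_t-S_t$ is independent of the earlier history and has standard deviation at most $\theta_t/(2\ell)$. So the event $E_t=\{|U_t-S_t|\le\theta_t/2\}$ fails with probability at most $2e^{-\ell^2/2}$.

Define baseline payoffs by
$$b_t(1)=\tfrac12-\tfrac141\{S_t>\theta_t\},\qquad b_t(3)=\tfrac12-\tfrac141\{S_t<-\theta_t\},$$
$$b_t(2)=\tfrac12-\tfrac\epsilon2-\tfrac141\{|S_t|>\theta_t\},\qquad b_t(a)=0\quad(a\ge4).$$
Put $J_1=1$ and $J_{t+1}=1+\tfrac121\{A_t=D_t^*\}$. In each of the following three laws, $R$ is Bernoulli, and its mean is the average of $T$ stage payoffs.

- Under the *null law* $P^0$, the payoff at stage $t$ is $b_t(A_t)$.
- Under the *observed law* $P'$, it is
$$b_t(A_t)+\epsilon J_t1\{A_t=2\}\,\lambda_t\psi(U_t/\delta_t).\tag{A.8}$$
- Under the *clean law* $P$, it is (A.8) with $\psi_\infty$ in place of $\psi$ on $E_t$, and it is $1\{A_t=D_t^*\}$ off $E_t$. At stage $T$ we add a bonus $T\gamma_T$ on $E_T\cap\{|S_T|\le\theta_T,\ A_T=D_T^*\}$.

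All payoffs lie in $[0,1]$ for small $\eta$.

**Fact 4.** *We have $d_{TV}(P,P')\le\eta$.*

*Proof.* The distance equals the expected absolute difference between the two Bernoulli means. The bonus contributes at most $\gamma_T\theta_T=\eta/(4T)$. The failures of the $E_t$ contribute at most $2e^{-\ell^2/2}$. Since $U_t/\delta_t$ has density at most one, (A.6) shows that replacing $\psi$ by $\psi_\infty$ contributes $O(\eta^{3/2})$. □

**Fact 5.** *The law $P$ belongs to the $T$-stage model, and its optimal value is at least $1/2+3\rho_1$. Under $P^0$, every regime has value at most $1/2$.*

*Proof.* The last claim holds because $b_t\le1/2$. Under $P$, we check that $D_t^*$ maximizes the stage payoff for either value of $J_t$. There are three cases.

- Off $E_t$, it earns 1 and every other treatment earns 0.
- On $E_t\cap\{|S_t|>\theta_t\}$, $U_t$ has the sign of $S_t$ and $|U_t|>\delta_t$. Thus $D_t^*$ earns $1/2$, and every other treatment earns at most $1/4$.
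- On $E_t\cap\{|S_t|\le\theta_t\}$, treatments 1 and 3 earn $1/2$ before the bonus. By (A.5), treatment 2 earns at least $1/2+\epsilon/5$ if $|U_t|<\delta_t$, and at most $1/2-\epsilon/5$ otherwise.

The treatment $A_t$ affects later payoffs only through $J_{t+1}$. Choosing $A_t=D_t^*$ raises the best payoff at stage $t+1$ by at least $\epsilon/3$ on $E_{t+1}\cap\{|U_{t+1}|<\delta_{t+1}\}$, and leaves it unchanged elsewhere. By backward induction, $(D_t^*)$ is optimal.

Let $\Delta_t$ be the gap of $Q_t$. In the first two cases, $\Delta_t\ge1/(4T)$. In the third case we claim that $\Delta_t\ge\gamma_t$. For $t=T$, the bonus gives this.

For $t<T$, the variable $U_{t+1}$ is normal given $H_t$, with mean $S_t\in[-\theta_t,\theta_t]$ and variance in $[\theta_t^2,2\theta_t^2]$. Its density on $[-\delta_{t+1},\delta_{t+1}]$ is at least $1/(30\theta_t)$. Allowing for the failure of $E_{t+1}$, we get
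$$\Delta_t\ge\frac1T\cdot\frac\epsilon3\cdot\frac{\delta_{t+1}}{20\theta_t}=\gamma_t.$$

Consequently, given any past treatments, $P(\Delta_t\le x)=0$ for $x<\min\{\gamma_t,1/(4T)\}$. For $\gamma_t\le x<1/(4T)$, this probability is at most $P(|S_t|\le\theta_t)\le\theta_t\le x^\alpha$. For larger $x$, we have $Mx^\alpha\ge1$. This verifies Assumption 3, and Assumption 1 holds with $K=1$.

Finally, every optimal stage payoff is at least $1/2$. At stage 1 it is at least $1/2+\epsilon/5$ on $E_1\cap\{|U_1|<\delta_1\}$, which has probability at least $\delta_1/4$. The optimal value is therefore at least $1/2+\epsilon\delta_1/(20T)=1/2+3\rho_1$. □

**The reduction.** Suppose that an estimator has risk at most $\rho_1/10$. Consider the following test of a source of records. Run the estimator within its time bound. Estimate the value of its output by inverse probability weighting on $\lceil\eta^{-3}\rceil$ further records. Accept if the estimate exceeds $1/2+\rho_1$. By Chebyshev's inequality, the estimation error is at most $\eta$ with probability $1-o(1)$.

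Under $P'$, Facts 4 and 5 and Markov's inequality show that the regret is at most $\rho_1$ with probability at least $0.9$. The quantity being estimated is then at least $1/2+2\rho_1-k^T\eta$. Since $\rho_1/\eta\to\infty$, the test accepts with probability at least $0.9-o(1)$. Under $P^0$, it accepts with probability $o(1)$.

For $0\le j\le T$, define *source $j$* as follows. Draw independent secrets $s_1,\dots,s_j$ once, and generate each record stage by stage.

- At a stage $t\le j$, draw $N_t$ and $A_t$. Apply Lemma 4 to $u=S_t/\delta_t$ and a fresh LWE pair for $s_t$, obtaining $(Z_t,Y_t)$. Use the payoff $b_t(A_t)+\epsilon J_t1\{A_t=2\}Y_t$, which lies in $[0,1]$.
- At a stage $t>j$, draw $X_t$ and $A_t$ directly and use the baseline payoff.

Finally draw $R$ as a Bernoulli variable whose mean is the average payoff.

Source 0 is $P^0$. A binary reward is determined in law by its conditional mean, so Lemma 4(i) shows that source $T$ is $P'$ for typical secrets, up to an error of $Te^{-m^2/40}$ per record. The test will use at most $e^m$ records, so these errors total $o(1)$. Hence, for some $j$, it distinguishes source $j$ from source $j-1$ with advantage at least $0.8/T$.

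Now take pairs that are either LWE pairs or uniform. Draw $s_1,\dots,s_{j-1}$ ourselves, and simulate source $j$ with the given pairs at stage $j$. This does not require $s_j$: the factor $J_j$ involves only $s_{j-1}$, and the later stages use only baselines.

LWE pairs produce source $j$. By Lemma 4(ii), uniform pairs produce source $j-1$, up to a negligible error. We have thus distinguished LWE pairs from uniform pairs with advantage above $1/m$. The circuit size is polynomial in $m$, $1/\eta$ and the estimator's running time.

It remains to choose $m$.

For a quasi-polynomial-time estimator, take $m=\lceil\ell^{C'}\rceil$. With $C'$ large, the circuit size is below $\exp(m^\beta)$ for small $\eta$, which contradicts subexponential hardness. The risk therefore exceeds $\rho_1/10$, and this is at least $\eta^{\kappa^T}/\ell^C$ by (A.7).

For a polynomial-time estimator, take $m=\lceil\eta^{-\zeta'}\rceil$, with $\zeta'>0$ small in terms of $\zeta$, $c_0$ and $T$. The circuit size is polynomial in $m$, which contradicts polynomial hardness. By (A.7), the risk is at least $\eta^{\kappa^T+\zeta}$. ∎
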